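# The Finite-Sample Price of Nonlinearity in Digital Twin Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A digital twin with $d$ unknown parameters is calibrated from $N$ physical transitions and then used to choose a control policy. We determine the best worst-case guarantee for this policy when the dynamics are nonlinear in the parameters. We assume a correctly specified twin, additive Gaussian noise with known covariance, an observed state, and the ability to restart the system. Suppose second derivatives in the parameters are bounded by $L$, and a known pilot policy identifies the parameters with strength $\lambda\ge0$. With effective horizon $H$, the minimax optimality gap is, up to logarithmic factors,

$$\min\left\{1,\ d\sqrt{\frac HN}\left(1+\min\Big\{\frac{L^2N}{d},\frac{L^2d}{\lambda^2N}\Big\}\right)^{\frac{d}{2d+8}}\right\}.$$

The upper bound needs no stationarity or mixing, and depends on the first-derivative bound only logarithmically. The lower bound holds for $H\ge2$ and $N\ge7H$, provided the first-derivative bound exceeds an explicit threshold. Thus nonlinearity costs a burn-in of order $dL^2/\lambda^2$, after which conditioning no longer affects the rate. Without a pilot, a parametric twin can suffer a curse of dimensionality. We show that fully observed Michaelis–Menten networks with a bounded number of factors per reaction avoid it. Our algorithm is not claimed to be computationally efficient.

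## 1 Introduction

Mechanistic digital twins are used when physical experiments are scarce. In biomanufacturing, a model with dozens of kinetic constants may have to be fitted from a handful of cell cultures. The hope is that a model with finitely many parameters needs little data, even if those parameters enter nonlinearly.

Zheng, Xie, Ryzhov and Choy (2025) formulated this problem as joint calibration and policy optimization in a Markov decision process (MDP). Their Actor-Simulator chooses experiments with a Fisher-information approximation to model uncertainty. They prove convergence assuming that the collected data are stationary and mixing, and they transfer an assumed calibration rate to the policy. They leave explicit finite-sample rates for general nonlinear dynamics open.

Asymptotic theory does not settle this question, because mechanistic models are often badly conditioned (Gutenkunst et al., 2007). Routine operation determines some parameter combinations very poorly, and a linearization at the resulting estimate can be misleading. We ask how many experiments are needed before nonlinearity stops mattering, and what can be achieved until then.

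Under the model of Section 3, this paper makes the following contributions.

1. For twice differentiable twins, we prove upper and lower bounds that match, up to logarithms, simultaneously in the budget, dimension, horizon, curvature and pilot strength. The lower bound requires the first-derivative bound to exceed the threshold (4), which describes an ill-conditioned regime.
2. In that regime we identify the burn-in as $dL^2/\lambda^2$, up to logarithms. In high dimension, the extra gap before the burn-in has order $\sqrt H\,d^{3/2}L/(\lambda N)$ once $N\ge d/\lambda$. This is $\sqrt d$ times what the Taylor remainder suggests, and no algorithm can remove that factor.
3. For $k>2$ derivatives we obtain matching bounds for fixed $d$, under the same threshold. One algorithm attains all the upper bounds without knowing $k$, $L$ or $\lambda$.
4. For fully observed Michaelis–Menten networks with $R$ reactions, the same algorithm has gap $\tilde O(R\sqrt{H/N})$ without identifiability. Here the number of factors per reaction and the relative range of the constants are fixed.

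Section 2 reviews related work, and Section 3 states the problem. Section 4 gives the algorithm and Section 5 the minimax results. Section 6 treats kinetic models, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Calibration and experiment design for control.** Classical calibration concerns statistical accuracy rather than control (Kennedy and O'Hagan, 2001). Choy and Xie (2026) continue the control-oriented line with bias-aware calibration. Kakade et al. (2020) and Wagenmaker et al. (2023) give finite-sample guarantees for dynamics that are linear in the parameters.

The closest result for nonlinear parameters is due to Lee et al. (2024). With smooth policies and an identifying pilot, they obtain an instance-dependent gap of order $1/N$ after a polynomial burn-in, whose sharp order they do not pursue. We allow arbitrary bounded rewards and policies, and determine the worst-case rate before and after the burn-in. Our result does not replace their instance-dependent leading term.

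**Model-based reinforcement learning.** Our algorithm follows the confidence-set method of Russo and Van Roy (2013), in the reward-free form of Liu et al. (2023). Controlling value errors through trajectory distributions, to obtain good horizon dependence, appears in Wang et al. (2024). The general upper and lower bounds of Foster et al. (2023) differ by an estimation complexity, here of order $d$, so they do not determine the dimension dependence.

Local polynomial approximation has been used when smoothness is assumed in the action (Liu et al., 2021), and minimax rates have been studied under smoothness in states and actions (Hu and Simchi-Levi, 2026). We assume smoothness only in the parameter.

**Lower bounds.** Hidden-optimum constructions for nonlinear bandits appear in Dong et al. (2021) and Huang et al. (2021). Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal vectors to show that linear misspecification is amplified by about $\sqrt d$.

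Our twin is correctly specified, and its pilot would resolve those constructions if they were embedded directly. We make the twin's own Taylor remainder act as the misspecification, and hide it from the pilot by soft covering (Wyner, 1975). Bumps on exponential packings are also used in lower bounds for functional estimation (Koltchinskii and Zhilova, 2021).

## 3 Overview and Problem Description

### 3.1 Markov Decision Process Formulation

The state lies in $\mathbb R^m$, the action space is arbitrary, and we write $x=(s,a)$. After whitening the noise, the physical system follows

$$s_{t+1}=f(x_t;\beta^\star)+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,I_m),\qquad s_0\sim\mu_0. \tag{1}$$

The measurable function $f$ and the law $\mu_0$ are known. The unknown $\beta^\star$ lies in a known compact convex subset $\mathbb B$ of the unit ball of $\mathbb R^d$. Policies may be randomized and history dependent. For a known reward $r\in[0,1]$, let

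$$J(\pi;\beta)=(1-\gamma)\,\mathbb E^\pi_\beta\sum_{t\ge0}\gamma^t r(x_t),\qquad H=\frac1{1-\gamma}.$$

Multiplying our bounds by $H$ gives bounds for unnormalized returns.

A learner observes $N\ge4$ transitions, chooses actions adaptively, and may restart from $\mu_0$. It then returns a policy $\hat\pi$. Its *gap* is $\sup_\pi J(\pi;\beta^\star)-J(\hat\pi;\beta^\star)$.

### 3.2 Regularity Conditions and Performance Criterion

**Assumption 1 (Smoothness).** Fix an integer $k\ge2$ and numbers $G\ge1$ and $L\ge0$. Each $f(x;\cdot)$ is $C^k$. For all $x$, all $\beta\in\mathbb B$ and all unit vectors $v$, the directional derivatives in $\beta$ satisfy

$$\text{(a)}\ \ \|\partial_vf(x;\beta)\|\le G,\qquad\qquad\text{(b)}\ \ \|\partial_v^kf(x;\beta)\|\le L.$$

**Assumption 2 (Pilot policy).** There is a known policy $\pi_0$ such that, for all $\beta,\beta'\in\mathbb B$,

$$\Pr\left(\|f(x;\beta')-f(x;\beta)\|^2\ge\lambda\|\beta'-\beta\|^2\right)\ge\tfrac12,$$

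where $x$ is drawn from the discounted occupancy measure of $\pi_0$ under $\beta$.

Assumption 2 is a global, small-ball counterpart of a lower bound $\lambda$ on Fisher information. It is vacuous when $\lambda=0$, which is allowed.

The *minimax gap* is

$$\mathcal R_N=\sup_{\text{twins}}\ \inf_{\text{learners}}\ \sup_{\beta^\star\in\mathbb B}\ \mathbb E[\text{gap}].$$

The outer supremum is over all twins, rewards and pilots satisfying the assumptions with the given $d,k,G,L,\lambda,\gamma$.

Throughout, $c,C$ denote positive absolute constants, and $c_k,C_k$ depend only on $k$. We use the notation

$$\ell=\log(2NG),\qquad\rho=\min\Big\{1,\sqrt{\tfrac d{\lambda N}}\Big\},\qquad\vartheta=L\rho^k,\qquad\omega=d^{\frac{k-1}2}\,\vartheta^{\frac d{d+2k}}\,N^{-\frac k{d+2k}}. \tag{2}$$

Here $\rho$ is the accuracy of the pilot, and $\vartheta$ is the Taylor remainder at that accuracy.

## 4 Algorithmic Overview

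Data are collected in batches of length $T=\lceil H\log N\rceil$, so that $\gamma^T\le1/N$. Let $P^\pi_\beta$ be the law of one batch, and put $n=\lfloor N/(2T)\rfloor$. Let $\mathcal C_0\subset\mathbb B$ be a $1/(GN^2)$-net with at most $(3GN^2)^d$ points. Put $\Lambda=\log(N|\mathcal C_0|)$, so that $\Lambda\le3d\ell$.

> **Algorithm 1.** Run $n$ batches with $\pi_0$. Then, for $j=1,\dots,n$:
>
> **(i) Model estimation.** Let $Q(\beta)=\sum\|s_{t+1}-f(x_t;\beta)\|^2$ over all data so far, and set
> $$\mathcal C_j=\{\beta\in\mathcal C_{j-1}:\ Q(\beta)\le\min\nolimits_{\mathcal C_{j-1}}Q+8\Lambda\}.$$
>
> **(ii) Calibration.** Choose $\pi_j$ and $\beta_j,\beta_j'\in\mathcal C_j$ to maximize $u_j=\mathrm{TV}(P^{\pi_j}_{\beta_j},P^{\pi_j}_{\beta'_j})$ to within $1/N$. Run one batch with $\pi_j$.
>
> **(iii) Policy optimization.** After the last batch, take any $\hat\beta\in\mathcal C_n$. Return a policy that is $1/N$-optimal for $\hat\beta$.

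### 4.1 Model Estimation

For a set of transitions, write $S(\beta)=\sum\|f(x_t;\beta)-f(x_t;\beta^\star)\|^2$.

**Lemma 1.** *Let Assumption 2 hold, and suppose that $\beta^\star\in\mathcal C_0$ and $n\ge32\Lambda$. With probability at least $1-2/N$, the following hold for all $j\ge1$ and $\beta\in\mathcal C_j$:*

*(a) $\beta^\star\in\mathcal C_j$;*

*(b) $S(\beta)\le22\Lambda$ on the data used to form $\mathcal C_j$;*

*(c) $\|\beta-\beta^\star\|\le C_0\ell\rho$, where $C_0$ is an absolute constant.*

### 4.2 Digital Twin Calibration

The uncertainty $u_j$ measures disagreement between plausible twins over a whole batch. The next lemma relates it to one-step prediction errors.

**Lemma 2.** *If $S(\beta)$ is computed on one batch, then*
$$\mathrm{TV}(P^\pi_\beta,P^\pi_{\beta^\star})\le\tfrac32\big(\mathbb E^\pi_{\beta^\star}[1\wedge S(\beta)]\big)^{1/2}.$$

### 4.3 Policy Optimization

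Define the calibration error
$$\mathcal E=\sup_{\pi,r}|J(\pi;\hat\beta)-J(\pi;\beta^\star)|.$$
The gap of Algorithm 1 is at most $2\mathcal E+1/N$. The same bound holds if both policies are restricted to any given class. One calibration therefore serves every bounded reward.

**Definition 1.** A set of parameters has an *$(M,p,\delta)$-approximation*, with $M,p\ge1$, if it is covered by at most $M$ cells with the following property. On each cell there are maps $\phi(\beta)\in\mathbb R^p$ and $F(x)\in\mathbb R^{m\times p}$ such that $\|f(x;\beta)-F(x)\phi(\beta)\|\le\delta$ for all $x$.

**Theorem 1.** *Let Assumptions 1(a) and 2 hold. Suppose the intersection of $\mathbb B$ with each ball of radius $C_0\ell\rho$ centered in $\mathbb B$ has an $(M,p,\delta)$-approximation. Then Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E\le C\ell^{3/2}\sqrt{pH\Big(\frac{Md}N+\delta^2\Big)}.$$

The approximation is used only in the proof, so the algorithm benefits from the best one available.

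## 5 Convergence Analysis

Taylor polynomials on a suitable cover give the upper bound.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{gap}]\le C_k\,\ell^{\,k+3/2}\sqrt H\left(\frac{d^{k/2}}{\sqrt N}+\omega\right). \tag{3}$$

The next theorem shows that the second term cannot be improved by any design or estimator.

**Theorem 3.** *Let $H\ge2$ and $N\ge7H$, and put $\bar h=\min\{H^{-1/2},\,d/\sqrt N+\omega\}$. Suppose that*
$$G\ge C_k\left(L+(1+\sqrt{\lambda N})\,\bar h\right). \tag{4}$$
*Then*
$$\mathcal R_N\ge c_k\min\left\{1,\ \sqrt H\left(\frac d{\sqrt N}+\frac{\omega}{\log^kN}\right)\right\}. \tag{5}$$
*The hard twins depend on $N$. They have $d+1$ state variables and finitely many actions, and every policy is a valid pilot for them.*

Condition (4) holds whenever $G\ge C_k(1+L+\sqrt{\lambda N})$, while (3) depends on $G$ only through $\ell$.

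Some condition on $G$ is necessary. Theorem 1 with $M=p=1$ gives a gap of $\tilde O(\sqrt H(\sqrt{d/N}+G\rho))$, which can be smaller than (5) when $G$ is small.

**Corollary 1.** *Let $k=2$. Under the conditions of Theorem 3, and up to absolute constants and fixed powers of $\ell$,*
$$\mathcal R_N\asymp\min\left\{1,\ d\sqrt{\frac HN}\,(1+\Xi)^{\frac d{2d+8}}\right\},\qquad\Xi=\min\Big\{\frac{L^2N}d,\ \frac{L^2d}{\lambda^2N}\Big\}.$$

*Proof.* We have $\Xi=N\vartheta^2/d$, and hence $\omega=d^{-2/(d+4)}\,\Xi^{d/(2d+8)}\,d/\sqrt N$. The factor $d^{2/(d+4)}$ is bounded. Apply Theorems 2 and 3. ∎

The corollary has three consequences, each up to logarithms and the cap at one.

- **Burn-in.** For $N\ge d/\lambda$, the gap reaches the rate $d\sqrt{H/N}$ of linear twins at $N\asymp dL^2/\lambda^2$.
- **High dimension.** If $d\ge\log(1+\Xi)$ and $N\ge d/\lambda$, then
$$\mathcal R_N\asymp\sqrt H\left(\frac d{\sqrt N}+\frac{d^{3/2}L}{\lambda N}\right).$$
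- **No identifiability.** If $\lambda=0$ and $L=1$, then $\mathcal R_N\asymp\sqrt{dH}\,N^{-2/(d+4)}$ for $N\ge d$. A finite number of parameters does not by itself give a parametric rate.

For $k>2$, the terms involving $\omega$ still match, while the leading terms differ by $d^{k/2-1}$. For fixed $d$, the burn-in is $(L^2/\lambda^k)^{1/(k-1)}$ up to logarithms.

Active calibration is what removes the conditioning from the leading term.

**Theorem 4.** *Let $H\ge2$, $N\ge7H$ and $G\ge2\sqrt\lambda$. There is a twin, affine in $\beta$, and a pilot satisfying the assumptions such that every learner using only pilot data has worst-case expected gap at least $c\min\{1,\sqrt H\,G\rho\}$.*

## 6 Application to Kinetic Models

The twins in Theorem 3 are built to be difficult. Kinetic models have more structure. Consider

$$f(x;\beta)=f_0(x)+\sum_{i=1}^R\mathbf n_i(x)\,V_i\prod_{l=1}^{\nu}\psi_{il},\qquad\psi_{il}\in\Big\{\frac{z_{il}}{K_{il}+z_{il}},\ \frac{K_{il}}{K_{il}+z_{il}},\ 1\Big\}. \tag{6}$$

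The concentrations $z_{il}=z_{il}(x)\ge0$ are known functions of the state and action. The known stoichiometric vectors satisfy $\|\mathbf n_i(x)\|\le A$, where $A\ge1$. The unknown parameters are $V_i\in[0,1]$ and $K_{il}\in[\bar K_{il}/\Gamma,\bar K_{il}]$, where $\Gamma\ge1$. Most rate laws in the cell culture model of Zheng et al. (2025) have this product form.

Put $d=(\nu+1)R$ and $\beta=d^{-1/2}(V_i,K_{il}/\bar K_{il})_{i,l}$. Then Assumption 1(a) holds with $G=\sqrt d\,AR(1+\nu\Gamma)$.

**Theorem 5.** *For the twin (1), (6), Algorithm 1 with any pilot policy satisfies*
$$\mathbb E[\mathrm{gap}]\le C\ell^{3/2}R\sqrt{\frac{(\nu+1)(2\Gamma\ell)^\nu H}N}.$$

For fixed $\nu$ and $\Gamma$, a gap $\varepsilon$ thus requires at most $\tilde O(R^2H/\varepsilon^2)$ transitions. The network need not be stable, and its constants need not be identifiable.

## 7 Conclusions

For twice differentiable Gaussian twins in the regime (4), we determined the worst-case cost of learning a policy, up to logarithms. A weak pilot localizes the parameters, and active calibration then removes the effect of poor conditioning. Without a pilot, smoothness alone does not avoid the curse of dimensionality, but Michaelis–Menten structure does.

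Three questions remain open here: the sharp rate below the threshold (4), the sharp power of $d$ in the leading term when $k>2$, and computationally efficient attainment of the bounds.

## Appendix A: Proof of Theorem 1

### A.1 Supporting Lemmas

**Proof of Lemma 1.** Fix $\beta\in\mathcal C_0$ and put $\Delta_t=f(x_t;\beta)-f(x_t;\beta^\star)$. The process
$$\exp\Big(\tfrac14\sum\langle w_t,\Delta_t\rangle-\tfrac1{32}S(\beta)\Big)$$
is a martingale with mean one. By Ville's inequality and a union bound, with probability at least $1-1/N$ it stays below $e^\Lambda$ for all $\beta\in\mathcal C_0$. On this event, at all times,
$$Q(\beta)-Q(\beta^\star)=S(\beta)-2\sum\langle w_t,\Delta_t\rangle\ge\tfrac34S(\beta)-8\Lambda.$$
Part (a) follows by induction. For $\beta\in\mathcal C_j$, the left side is then at most $8\Lambda$, which gives (b).

For each pilot batch, define
$$Y=(1-\gamma)\sum_{t<T}\gamma^t\,\mathbf 1\{\|\Delta_t\|^2\ge\lambda\|\beta-\beta^\star\|^2\}\in[0,1].$$
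These variables are independent across batches, and $\mathbb EY\ge\frac12-\frac1N\ge\frac14$. By Chernoff's bound, their sum is at least $n/8$ except with probability $e^{-n/32}\le e^{-\Lambda}$.

After another union bound, $S(\beta)\ge\lambda\|\beta-\beta^\star\|^2nH/8$ for all $\beta\in\mathcal C_0$. Part (c) follows from (b), since $nH\ge N/(8\log N)$, $\Lambda\le3d\ell$ and $\|\beta-\beta^\star\|\le2$. ∎

**Proof of Lemma 2.** Write $P=P^\pi_{\beta^\star}$, $P'=P^\pi_\beta$ and $e=\mathbb E_P[1\wedge S]$. Let $P''$ use $\beta$ while the running sum $S$, including the current term, is at most one. Afterwards let it use $\beta^\star$.

The chain rule gives $\mathrm{KL}(P\|P'')\le e/2$. The laws $P'$ and $P''$ agree on $\{S\le1\}$. For any event $E$, Pinsker's inequality therefore gives
$$P(E)-P'(E)\le P(S>1)+\mathrm{TV}(P,P'')\le e+\tfrac12\sqrt e\le\tfrac32\sqrt e.\qquad∎$$

### A.2 Proof of the Main Result

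If $n<32\Lambda$, $p\ge N$ or $\delta\ge1$, the claimed bound exceeds one for large $C$. We exclude these cases.

Replace $\beta^\star$ by its nearest point in $\mathcal C_0$. Each transition mean changes by at most $N^{-2}$. By the chain rule and Pinsker's inequality, the law of the data changes by at most $N^{-3/2}$ in total variation. Every value changes by $O(1/N)$. We may therefore assume $\beta^\star\in\mathcal C_0$.

Work on the event of Lemma 1. Take the approximation on the ball around $\beta^\star$, and assign each $\beta_j$ to a cell containing it. Let $S_j$ denote $S$ on the $j$th adaptive batch.

Fix a cell, and suppose it receives $n_c$ indices. Appending a constant coordinate to $\phi$ gives
$$\|f(x;\beta)-f(x;\beta^\star)-F(x)\phi(\beta)\|\le\delta.$$
Among the vectors $\phi(\beta)$ at net points of the cell, choose a basis of their span with maximal volume. By Cramer's rule, in this basis $\phi(\beta)\in[-1,1]^{p'}$ with $p'\le p+1$. Each column of $F(x)$ then has norm at most $2G+\delta\le3G$.

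For indices assigned to this cell, define
$$W_j=\sum_{t<T}F(x_{j,t})^\top F(x_{j,t}),\qquad D_j=\frac I{p'}+\sum_{i<j,\ i\text{ in the cell}}W_i.$$
Lemma 1(b) gives
$$\phi(\beta_j)^\top D_j\phi(\beta_j)\le b_c:=1+44\Lambda+2n_cT\delta^2.$$
Consequently $S_j(\beta_j)\le2T\delta^2+2b_c\operatorname{tr}(D_j^{-1}W_j)$.

We have $1\wedge y\le2\log(1+y)$ for $y\ge0$, and $1+\operatorname{tr}X\le\det(I+X)$ for $X\succeq0$. Hence
$$1\wedge S_j(\beta_j)\le2T\delta^2+4b_c\log\frac{\det(D_j+W_j)}{\det D_j}.$$
Within the cell, the logarithms telescope to at most $p'\log(1+9Np'G^2)\le Cp\ell$. Over all cells, $\sum b_c\le45M\Lambda+2nT\delta^2$. Therefore
$$\frac1n\sum_j1\wedge S_j(\beta_j)\le Cp\ell\Big(\frac{M\Lambda}n+T\delta^2\Big)\le C\ell^3pH\Big(\frac{Md}N+\delta^2\Big). \tag{7}$$
The same bound holds for the sequence $\beta'_j$.

The triangle inequality and Lemma 2, applied conditionally on the past, give
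$$\mathbb Eu_j^2\le\tfrac92\,\mathbb E\big[1\wedge S_j(\beta_j)+1\wedge S_j(\beta_j')\big].$$
The failure event of Lemma 1 contributes $O(1/N)$. Thus $n^{-1}\sum_j\mathbb Eu_j^2$ is bounded by a constant multiple of the right side of (7).

On the event of Lemma 1, both $\hat\beta$ and $\beta^\star$ belong to every $\mathcal C_j$. So $\mathcal E\le u_j+1/N+\gamma^T$ for every $j$. Average over $j$ and apply Jensen's inequality. ∎

## Appendix B: Proof of Theorem 2

Put $\rho'=C_0\ell\rho$ and $M=\max\{1,(N\vartheta^2/d)^{d/(d+2k)}\}$. Consider the intersection of $\mathbb B$ with a ball of radius $\rho'$ centered in $\mathbb B$. It is covered by at most $M$ balls of radius $b=3\rho'M^{-1/d}$ centered in $\mathbb B$. Indeed, one ball suffices if $b\ge\rho'$. Otherwise a maximal $b$-separated set has at most $(3\rho'/b)^d=M$ points.

On each ball, use the Taylor polynomial of degree $k-1$. This gives
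$$p\le(2d)^{k-1},\qquad\delta\le Lb^k\le C_k\ell^k\vartheta M^{-k/d}.$$
By the choice of $M$,
$$\frac{Md}N+\delta^2\le C_k\ell^{2k}\left(\frac dN+\vartheta^{\frac{2d}{d+2k}}\Big(\frac dN\Big)^{\frac{2k}{d+2k}}\right).$$
Since $d^{2k/(d+2k)}\le C_k$, Theorem 1 yields (3). ∎

## Appendix C: Proofs of Theorems 3 and 4

All hard twins have state $(y,z)\in\mathbb R\times\mathbb R^d$, initial state zero, and mean transition
$$f((y,z),a;\beta)=\big(y+g_a(\beta),\ \sqrt\lambda\,\beta\big). \tag{8}$$
The reward is $1$ for $y>0$, $\frac12$ for $y=0$, and $0$ otherwise.

Assumption 2 holds for every policy. Assumption 1 holds if $\|\nabla g_a\|+\sqrt\lambda\le G$ and $|\partial_v^kg_a|\le L$.

We place a prior on $\beta$ and treat deployment of $\hat\pi$ as a continuation of the experiment. Let $\mathcal F_t$ contain the training data, the learner's randomization, and the deployment history through the choice of $a_t$. Put $c_*=1/300$.

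### C.1 Supporting Lemmas

**Lemma 3.** *Let $H\ge2$ and $0<h\le c_*H^{-1/2}$. On the support of the prior, suppose that $|g_a(\beta)|\le h$ for all $a$ and that $\max_ag_a(\beta)=h$. If*
$$\mathbb E\,\big|\mathbb E[g_{a_t}(\beta)\mid\mathcal F_t]\big|\le c_*h\qquad\text{for all }t\le7H, \tag{9}$$
*then the Bayes gap is at least $h\sqrt H/50$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Repeating the best action gives
$$J-\tfrac12=(1-\gamma)\sum_{t\ge1}\gamma^t\big(\Phi(h\sqrt t)-\tfrac12\big)\ge\gamma^{\lceil H\rceil}\,\frac{h\sqrt H}3\ge\frac{h\sqrt H}{24}.$$

Let $V$ be the value function of the walk with zero drift, and put
$$U(y)=\mathbb EV(y+w)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\Phi\big(y/\sqrt{i+1}\big).$$
Then $V=(1-\gamma)r+\gamma U$ and $V(0)=\frac12$. Since $(1-\gamma)\sum_i\gamma^i/\sqrt{i+1}\le3/\sqrt H$, both $|U'|$ and $|U''|$ are at most $2/\sqrt H$.

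For any policy, telescoping gives
$$J-\tfrac12=\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\big[U(y_t+g_{a_t}(\beta))-U(y_t)\big].$$
Average this identity over the prior and the training data. For $t\le7H$, Taylor's theorem and (9) bound the expectation by $2(c_*h+h^2)/\sqrt H$. For later $t$, it is at most $2h/\sqrt H$.

As $\gamma^{7H}\le c_*$ and $h\le c_*$, the sum is at most $6c_*h\sqrt H=h\sqrt H/50$. Subtract this from the value of the best action. ∎

**Lemma 4.** *Let $N\ge7H$. Suppose the prior first draws a uniform label $j\in\{1,\dots,M\}$ and then draws $\beta$, with $g_i(\beta)=h\mathbf 1\{i=j\}$ for each action $i\in\{1,\dots,M\}$. Let $Q_j$ be the law, given $j$, of $2N$ successive observations of the $z$ coordinate. Then, for any law $Q$ and any $t\le7H$,*
$$\Pr(a_t=j)\le\frac1M\sum_j\mathrm{TV}(Q_j,Q)+\frac1M+\sqrt{\frac{Nh^2}{2M}}.$$

*Proof.* At most $2N$ transitions precede $a_t$. The $z$ observations do not depend on the actions, so they can be drawn in advance. Replacing their law by $Q$ changes the probability by at most the first term. They then carry no information about $j$.

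In this modified experiment, let $P_j$ be the law under label $j$, and let $P_0$ be the law when all drifts are zero. If action $j$ is used $T_j$ times before $a_t$, then $\mathrm{KL}(P_0\|P_j)=h^2\mathbb E_0T_j/2$. Pinsker's inequality gives
$$P_j(a_t=j)\le P_0(a_t=j)+\sqrt{h^2\mathbb E_0T_j/4}.$$
Average over $j$ and use $\sum_jT_j\le2N$. ∎

### C.2 Proof of Theorem 3

Since $N\ge H$, we have $\bar h\ge N^{-1/2}$, and so $\sqrt\lambda\le\sqrt{\lambda N}\,\bar h$. Each construction below has $h\le\bar h$ and
$$\|\nabla g_a\|\le C_k\big(L+(1+\sqrt{\lambda N})h\big).$$
Condition (4) therefore ensures Assumption 1(a).

**Step 1: The leading term.** Let $u$ be uniform on $\{\pm1\}^d$. Put $\eta=c'\rho/\sqrt d$ for a small absolute constant $c'$. Take $\beta=\eta u$ and $\mathbb B=[-\eta,\eta]^d$. For actions $a\in\{\pm d^{-1/2}\}^d$, define
$$g_a(\beta)=\frac{h\langle a,\beta\rangle}{\eta\sqrt d},\qquad h=c'\min\{d/\sqrt N,\ H^{-1/2}\}.$$
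This function is linear, with gradient norm $h/(c'\rho)$.

Let $u^{(i)}$ be $u$ with its $i$th sign reversed. Over at most $2N$ transitions, the chain rule gives
$$\sum_i\mathrm{KL}(P_u\|P_{u^{(i)}})\le\frac{4Nh^2}d+4N\lambda\eta^2d\le8c'^2d. \tag{10}$$
By Pinsker's inequality and independence of the signs,
$$\mathbb E\big\|\mathbb E[u\mid\mathcal F_t]\big\|^2\le2\sum_iI(u_i;\mathcal F_t)\le2\sum_iI(u_i;\mathcal F_t\mid u_{-i})\le16c'^2d.$$
The left side of (9) is thus at most $4c'h$. With $c'\le c_*/4$, Lemma 3 gives
$$\mathcal R_N\ge c\min\{1,\ d\sqrt{H/N}\}. \tag{11}$$

**Step 2: Setup for the nonlinear term.** Now put
$$h=\epsilon_k\min\{H^{-1/2},\ \omega/\log^kN\},$$
where $\epsilon_k>0$ is sufficiently small. It remains to prove $\mathcal R_N\ge ch\sqrt H$. If $Nh^2<1$, this follows from (11). We therefore assume $Nh^2\ge1$.

Let $M=\lceil C_1Nh^2\rceil$, with $C_1$ so large that the last two terms in Lemma 4 sum to at most $c_*/2$. By Lemmas 3 and 4, it suffices to build a twin and prior of the form in Lemma 4 with
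$$\frac1M\sum_j\mathrm{TV}(Q_j,Q)\le c_*/2. \tag{12}$$

We use three tools.

- Let $\varphi(v)=\varphi_0(\|v\|^2)$ be a fixed smooth bump, supported in the open unit ball, with $\varphi(0)=1$. Its directional derivatives up to order $k$ are bounded by $C_k$ in every dimension.
- By a volume comparison, a ball of radius $b$ in $\mathbb R^q$ contains at least $(b/b')^q$ points at mutual distance at least $b'$.
- Put $\sigma=(c_*/4)\min\{1,(\lambda N)^{-1/2}\}$. Shifting $\beta$ by at most $\sigma$ changes the law of the $z$ observations by at most $c_*/4$ in total variation.

Let $C_2$ be a large absolute constant, chosen after $C_1$ and before $\epsilon_k$.

**Step 3: Low dimension, $d\le C_2\log N$.** Let $\mathbb B$ be the ball of radius $\sigma$. Put $b=\sigma M^{-1/d}/2$, and choose $M$ points $\beta^1,\dots,\beta^M\in\mathbb B$ at mutual distance at least $2b$. Label $j$ corresponds to $\beta^j$, and
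$$g_i(\beta)=h\,\varphi\big((\beta-\beta^i)/b\big).$$
Condition (12) holds with $Q$ equal to the law at $\beta=0$.

To check smoothness, note that $\log N\ge d/C_2$ implies
$$h\le\epsilon_kC_2^k\,d^{-k/2}\,\vartheta^{d/(d+2k)}N^{-k/(d+2k)}.$$
If $\epsilon_kC_2^k\le1$, raising this to the power $1+2k/d$ gives
$$h\,(Nh^2)^{k/d}\le\epsilon_kC_2^k\,d^{-k/2}\vartheta.$$
Since $M\le2C_1Nh^2$ and $\sigma\ge c\rho/\sqrt d$, a small enough $\epsilon_k$ ensures $C_kh/b^k\le L$. This is Assumption 1(b). Since $b\le1$, the gradient is at most $C_kL$.

**Step 4: High dimension, $d>C_2\log N$.** Write $\beta=(\xi,\zeta)$, with blocks of dimensions $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Let
$$\mathbb B=\{\|\xi\|\le\rho/8,\ \|\zeta\|\le\sigma\}.$$

*Hiding the label.* Choose $2^{d_1}$ points in the first ball at mutual distance at least $\rho/16$. As $M\le2C_1N$, a large $C_2$ ensures
$$K:=\lfloor2^{d_1}/M\rfloor\ge2^{d/4}.$$
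From these points, select disjoint sets $\mathcal X_1,\dots,\mathcal X_M$ of size $K$ uniformly at random.

Let $P_\xi$ be the law of the first block of the $2N$ observations of $z$. Let $\bar P$ be its average over all $2^{d_1}$ points, and $\bar P_j$ its average over $\mathcal X_j$. Since $\lambda N\rho^2\le d$,
$$\Big\|\frac{dP_\xi}{dP_0}\Big\|^2_{L^2(P_0)}=e^{2N\lambda\|\xi\|^2}\le e^{d/32}.$$
The variance bound for sampling without replacement now gives
$$\mathbb E\,\mathrm{TV}(\bar P_j,\bar P)\le\tfrac12\big(e^{d/32}/K\big)^{1/2}\le e^{-d/16}\le c_*/4.$$
Fix a selection for which the average of these distances over $j$ is at most $c_*/4$.

Next choose unit vectors $v_1,\dots,v_M\in\mathbb R^{d_2}$ such that
$$|\langle v_i,v_j\rangle|\le\tau:=C\sqrt{(\log N)/d}\qquad(i\ne j).$$
Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Under label $j$, draw $\xi$ uniformly from $\mathcal X_j$ and set $\zeta=\sigma v_j$. Then (12) holds, with $Q$ the product of $\bar P$ and the second-block law at $\zeta=0$.

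*Cancelling the response of incorrect actions.* Put $b=\rho/32$ and define
$$g_i(\xi,\zeta)=h\left(\frac{\langle v_i,\zeta\rangle}\sigma\right)^{k-1}-h\sum_{j\ne i}\langle v_i,v_j\rangle^{k-1}\sum_{\xi'\in\mathcal X_j}\varphi\Big(\frac{\xi-\xi'}b\Big). \tag{13}$$
The bumps have disjoint supports. At a parameter with label $j\ne i$, the two terms cancel exactly. At label $i$, the first term equals $h$ and the second vanishes. Thus $g_i=h\mathbf 1\{i=j\}$ on the support of the prior.

*Checking smoothness.* The first term of (13) has zero $k$th derivative. Hence
$$|\partial_v^kg_i|\le C_k\,h\,\tau^{k-1}\rho^{-k}. \tag{14}$$
From $Nh^2\ge1$ and $h\le\omega$, we obtain
$$1\le\omega\sqrt N=d^{(k-1)/2}(N\vartheta^2)^{d/(2d+4k)}.$$
It follows that $(N\vartheta^2)^{-k/(d+2k)}\le d^{k(k-1)/d}\le C_k$, and therefore
$$\omega=d^{(k-1)/2}\,\vartheta\,(N\vartheta^2)^{-k/(d+2k)}\le C_k\,d^{(k-1)/2}L\rho^k.$$
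The right side of (14) is thus at most $C_k\epsilon_kL$, which is at most $L$ for small $\epsilon_k$. Finally, on $\mathbb B$ we have $\|\nabla g_i\|\le(k-1)h/\sigma+C_kL$.

In both cases $\mathcal R_N\ge h\sqrt H/50$. Together with (11), this proves (5). ∎

### C.3 Proof of Theorem 4

Use the twin of Step 1, add an action $a=0$ with zero drift, and let the pilot always choose it. Set
$$h=c'\min\{H^{-1/2},\ G\rho/2\}.$$
Then $\|\nabla g_a\|+\sqrt\lambda\le G$.

Before deployment time $t\le7H$, at most $7H$ transitions have nonzero drift. The first term of (10) is therefore replaced by $14Hh^2/d\le14c'^2d$. For small $c'$, condition (9) follows as before, and Lemma 3 gives the result. ∎

## Appendix D: Proof of Theorem 5

For $z\ge0$ and $K\in[\bar K/\Gamma,\bar K]$, put $\theta=(\bar K-K)/(\bar K+z)$, which lies in $[0,1-1/\Gamma]$. Then
$$\frac z{\bar K+z}\sum_{i<q}\theta^i=\frac z{K+z}\,(1-\theta^q).$$
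The left side is a polynomial in $K$ of degree less than $q$. It lies in $[0,1]$ and approximates $z/(K+z)$ to within $e^{-q/\Gamma}$. Its complement approximates $K/(K+z)$ equally well.

Take $q=\lceil\Gamma\ell\rceil$ and substitute these polynomials into (6). The resulting error is at most $AR\nu e^{-\ell}\le1/N$. The approximation is linear in the constant $1$ and the monomials $V_i\prod_lK_{il}^{e_l}$ with $0\le e_l<q$.

Thus $\mathbb B$ has a $(1,\,1+Rq^\nu,\,1/N)$-approximation. Apply Theorem 1 with $\lambda=0$ and $d=(\nu+1)R$. ∎
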